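# Limits of the Reduction from Multi-kernel Hypothesis Sets to Fundamental Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying and Zhou proved that the union $\mathcal H$ of the unit balls generated by a bounded family of Mercer kernels is a uniform Glivenko-Cantelli class exactly when the fundamental set $\mathcal F$ of sections $K(x,\cdot)$ is. The quantitative form of their reduction loses a square root. For kernels with values in $[0,1]$, we show that part of this loss can be recovered and that a polynomial part cannot.

If $\mathcal F$ has $V_\gamma$ dimension at most $d$ at all scales, the worst-case Rademacher average of $\mathcal H$ on $m$ samples lies between $\sqrt{d^{1.005}/m}$ and $C\sqrt{d^{1.5}/m}\,\log^2m$, for large $d$ and $m\ge d^5$. The lower bound also holds for the excess absolute error of every learning algorithm. If the $P_\gamma$ dimension of $\mathcal F$ is $O(\gamma^{-p})$, the best guaranteed exponent of $1/m$ is $1/(2p)$ if and only if $p\ge2$. It is $1/2$ for $p\le2/3$, but less than $1/2$ for some $p<1$. The examples live on discrete sets and are built from induced matchings. The exact exponents between our bounds remain open.

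**Keywords:** learning the kernel, fundamental set, Rademacher chaos, scale-sensitive dimension, induced matching

## 1. Introduction

Let $X$ be a metric space. By a *kernel family* we mean a set $\mathcal K$ of Mercer kernels on $X$ with values in $[0,1]$. A regularization scheme that selects its kernel from $\mathcal K$ works in a multiple of the *normalized hypothesis set*
$$\mathcal H=\bigcup_{K\in\mathcal K}\{f\in\mathcal H_K:\ \|f\|_K\le1\},$$
where $\mathcal H_K$ is the reproducing kernel Hilbert space of $K$. Ying and Zhou (2007) compared $\mathcal H$ with the much smaller *fundamental set*
$$\mathcal F=\{K(x,\cdot):\ K\in\mathcal K,\ x\in X\}.$$
They proved that $\mathcal H$ is a uniform Glivenko-Cantelli class if and only if $\mathcal F$ is, and deduced that Gaussians with flexible variances are learnable.

To describe the rates given by their argument, let $\varepsilon=(\varepsilon_i)_{i=1}^m$ be independent fair signs and put
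$$R_m(\mathcal G)=\sup_\mu\mathbb E\Big[\frac1m\sup_{f\in\mathcal G}\Big|\sum_{i=1}^m\varepsilon_if(x_i)\Big|\Big].$$
Here $\mathbf x=(x_i)_{i=1}^m$ is drawn independently from $\mu$. We take $\mu$ finitely supported to avoid questions of measurability. Our upper bounds hold for each fixed sample.

For a set $\mathcal A$ of symmetric $m\times m$ matrices, write
$$U(\mathcal A)=m^{-2}\,\mathbb E\sup_{A\in\mathcal A}|\varepsilon^TA\varepsilon|.$$
Let $\mathcal K[\mathbf x]$ be the set of Gram matrices on $\mathbf x$. Formulas (26) and (27) of Ying and Zhou (2007), with Jensen's inequality, give
$$R_m(\mathcal H)^2\le\sup_\mu\mathbb E\,U(\mathcal K[\mathbf x]),\tag{1}$$
$$U(\mathcal A)\le\frac1m\mathbb E\sup\{|r\cdot\varepsilon|:\ r\text{ is a row of some }A\in\mathcal A\}.\tag{2}$$
Hence $R_m(\mathcal H)\le R_m(\mathcal F)^{1/2}$, which is the source of the factor $m^{-1/4}$ in their error bounds.

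Srebro and Ben-David (2006) and Ying and Campbell (2010) later obtained the order $\sqrt{d/m}$, up to logarithms, when $\mathcal K$ has pseudo-dimension $d$ as a set of functions on $X\times X$. This covers the Gaussians, but it asks much more than a condition on $\mathcal F$. For instance, the kernels $(I+A)/2$ on $\mathbb N$, with $A$ the adjacency matrix of a matching, have infinite pseudo-dimension, although each section is supported on at most two points. We ask how much can be concluded from $\mathcal F$ alone, measured by the two dimensions that Ying and Zhou use.

**Definition 1** *A set $\mathcal G$ of functions $P_\gamma$-shatters a finite set $A\subseteq X$ if there is $s:A\to\mathbb R$ such that, for every $u\in\{\pm1\}^A$, some $f\in\mathcal G$ satisfies $u_x(f(x)-s(x))\ge\gamma$ on $A$. It $V_\gamma$-shatters $A$ if $s$ can be taken constant. The suprema of the sizes of such sets are $P_\gamma(\mathcal G)$ and $V_\gamma(\mathcal G)$. We put $V(\mathcal G)=\sup_{\gamma>0}V_\gamma(\mathcal G)$.*

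### 1.1 Fundamental Sets of Finite Dimension

The property of univariate Gaussians on which Ying and Zhou rely is $V(\mathcal F)\le2$. If $V(\mathcal F)\le d$, integration over level sets gives $R_m(\mathcal F)=O(\sqrt{d/m})$, so their reduction gives $R_m(\mathcal H)=O((d/m)^{1/4})$. The later results suggest that the truth might be $\sqrt{d/m}$ up to logarithms. Our first theorem refutes this.

**Theorem 2** *There are absolute constants $C$ and $d_0$ with the following properties.*

*(a) For every integer $d\ge d_0$ there is a kernel family on a finite set with $V(\mathcal F)\le d$ and*
$$R_m(\mathcal H)\ge\sqrt{d^{1.005}/m}\qquad\text{for all }m\ge d^5.$$

*(b) For $d\ge1$ and $m\ge2$, every kernel family with $V(\mathcal F)\le d$ satisfies*
$$R_m(\mathcal H)\le C\sqrt{d^{1.5}/m}\,\log^2m.$$

At $m=d^5$ the excess over $\sqrt{d/m}$ in (a) is a power of $m$, so no logarithmic factor can absorb it. The threshold $d_0$ from our proof is very large.

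### 1.2 Fundamental Sets of Polynomial Growth

For $p>0$, let $\alpha(p)$ be the supremum of all $a$ such that $R_m(\mathcal H)=O(m^{-a})$ for every kernel family with $P_\gamma(\mathcal F)=O(\gamma^{-p})$ as $\gamma\to0$. The reduction of Ying and Zhou yields the exponent $\min\{1/4,1/(2p)\}$.

The natural candidate for $\alpha(p)$ is $\min\{1/2,1/(2p)\}$. This exponent is valid when the dimension bound holds for the absolutely convex hull of $\mathcal F$ (Proposition 6). Its threshold $p=1$ is also where the entropy integral of Ying and Campbell (2010) would cease to converge if $\mathcal F$ could replace $\mathcal K$ in it. Our second theorem shows that the candidate is wrong throughout $1\le p<2$, and for some $p<1$.

**Theorem 3** *The exponent $\alpha(p)$ has the following properties.*

*(a) $\alpha(p)=1/2$ for $0<p\le2/3$, and $\alpha(p)=1/(2p)$ for $p\ge2$.*

*(b) For $2/3<p<2$,*
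$$\frac18+\frac1{4p}\le\alpha(p)<\frac1{2p}.$$

*(c) There is $p<1$ with $\alpha(p)<1/2$.*

In particular, the exponent obtained by Ying and Zhou's reduction is optimal exactly when $p\ge2$.

Inequality (2) does not use positive semidefiniteness. For 0-1 matrices whose rows have VC dimension at most $d$, it gives $U(\mathcal A)=O(\sqrt{d/m})$. If the matrices themselves have VC dimension $d$ as functions of pairs, the order is $d/m$ (see Clémençon et al., 2008). Under the condition on rows, the exponent $1/2$ cannot be improved at all.

**Theorem 4** *For every $\eta>0$ there is $c>0$ with the following property. If $m$ is large and $m^{1-c}\le d\le m$, there is a set $\mathcal A$ of adjacency matrices of graphs on $m$ vertices whose rows, taken together, have VC dimension at most $d$, and for which*
$$U(\mathcal A)\ge c\,(d/m)^{1/2+\eta}.$$

VC conditions on sections of functions of several variables have been studied by Livni and Mansour (2019), who prove uniform convergence of U-statistics under such a condition, and by Coregliano and Malliaris (2026). We know of no earlier lower bound for the chaos $U$ that is polynomially larger than $d/m$ in this setting.

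Our examples borrow several ideas. The matchings in Section 3 are adapted from the two constructions of Alon et al. (2013), one of which builds on Fox and Loh (2012). Taking a parity along an induced matching, so that each party can cancel the terms it knows, is a device from coded caching (Maddah-Ali and Niesen, 2014; Shanmugam et al., 2017). A majority vote with shared random signs is the classical random access code (Ambainis et al., 2008). What we add is to group the matchings into blocks, so that one vote compresses rows and columns at once, and to turn the resulting matrices into Mercer kernels.

Section 2 gives the consequences for learning algorithms. Section 3 contains the combinatorial construction, and Section 4 derives the lower bounds. The upper bounds are proved in Section 5.

## 2. Consequences for Error Analysis: Two Examples

The lower bounds are not specific to Rademacher averages. For a distribution $\rho$ on $X\times[-1,1]$, consider the absolute error $\mathcal E(f)=\int|y-f(x)|\,d\rho$. Define
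$$\mathcal M_m(\mathcal H)=\inf_{\mathbf z\mapsto f_{\mathbf z}}\ \sup_\rho\ \mathbb E\big[\mathcal E(f_{\mathbf z})-\inf_f\mathcal E(f)\big].$$
The first infimum is over all algorithms that use a sample $\mathbf z$ of size $m$. The supremum is over finitely supported $\rho$ for which $\mathcal H$ contains a minimizer of $\mathcal E$ over all functions. Both examples below are proved in Section 4.

**Example 1** *The family in Theorem 2(a) satisfies $\mathcal M_m(\mathcal H)\ge\sqrt{d^{1.005}/m}$ for $m\ge d^5$. Since $\mathcal M_m$ is nonincreasing in $m$, any algorithm needs at least $d^{1.005}/\eta^2$ samples to guarantee an expected excess error $\eta\le d^{-2}$.*

**Example 2** *For every $0<p<2$ there are $c,\delta>0$ and a kernel family on $\mathbb N$ with $P_\gamma(\mathcal F)=O(\gamma^{-p})$ such that, for all large $m$,*
$$\min\{R_m(\mathcal H),\mathcal M_m(\mathcal H)\}^2\ge c\,m^{-1/p+\delta}.$$
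*One value of $\delta$ serves for all $p\le1$.*

We shall obtain these bounds by placing a cube inside $\mathcal H$. The next lemma is the standard argument of Assouad in the form we need. We use the following consequence of Hölder's inequality:
$$\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}.\tag{3}$$

**Lemma 5** *Let $X_0\subseteq X$ have $\nu$ points and let $\tau>0$. Suppose that for each $u\in\{\pm1\}^{X_0}$ some $K\in\mathcal K$ satisfies $K\succeq\tau^2uu^T$ on $X_0$. Then*
$$\min\{R_m(\mathcal H),\mathcal M_m(\mathcal H)\}\ge\frac\tau6\sqrt{\frac\nu m}\qquad\text{for all }m\ge\nu.$$

**Proof** The assumption says that each vector $\tau u$ is the restriction of a function in $\mathcal H$. Let $\mu$ be uniform on $X_0$ and put $\xi_x=\sum_{i:x_i=x}\varepsilon_i$. Then $\mathbb E\xi_x^2=m/\nu$ and $\mathbb E\xi_x^4\le4(m/\nu)^2$. By (3),
$$R_m(\mathcal H)\ge\frac\tau m\sum_x\mathbb E|\xi_x|\ge\frac\tau2\sqrt{\frac\nu m}.$$

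Next put $\theta=\frac13\sqrt{\nu/m}$. Under $\rho_u$, let $x$ have law $\mu$ and let $y\in\{\pm\tau\}$ have conditional mean $\theta\tau u_x$. The triangle inequality gives
$$\mathcal E(f)-\mathcal E(\tau u)\ge\frac\theta\nu\sum_x|f(x)-\tau u_x|.$$
If $u$ and $u'$ differ only at $x$, the two laws of $\mathbf z$ have relative entropy $\frac m\nu\theta\log\frac{1+\theta}{1-\theta}\le\frac13$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence
$$\mathbb E_u|f_{\mathbf z}(x)-\tau u_x|+\mathbb E_{u'}|f_{\mathbf z}(x)-\tau u'_x|\ge\tau.$$
Averaging over $u$ and $x$ gives $\mathcal M_m(\mathcal H)\ge\theta\tau/2$. ■

The next observation justifies the candidate exponent of Section 1.2. Write $\operatorname{aco}\mathcal F$ for the absolutely convex hull of $\mathcal F$.

**Proposition 6** *Every kernel family satisfies $P_{2\gamma}(\mathcal H)\le P_{4\gamma^2}(\operatorname{aco}\mathcal F)$.*

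**Proof** Restrict all functions to a finite set $A$. If $\|f\|_K\le1$ and $w\in\mathbb R^A$, then
$$w\cdot f\le(w^TKw)^{1/2}\le\gamma\|w\|_1+\frac1{4\gamma}\max_{x\in A}|w\cdot K(x,\cdot)|.$$
By separation of convex sets, $f$ is uniformly within $\gamma$ of $g/(4\gamma)$ on $A$, for some $g\in\operatorname{aco}\mathcal F$. So if $\mathcal H$ shatters $A$ at scale $2\gamma$ with thresholds $s$, then $\operatorname{aco}\mathcal F$ shatters it at scale $4\gamma^2$ with thresholds $4\gamma s$. ■

Thus $P_\gamma(\operatorname{aco}\mathcal F)=O(\gamma^{-p})$ implies $P_\gamma(\mathcal H)=O(\gamma^{-2p})$, and Dudley's entropy integral gives the exponent $\min\{1/2,1/(2p)\}$.

## 3. Sketching Rank One Matrices

To apply Lemma 5 we need matrices that correlate with any prescribed rank one sign matrix, although their rows and columns come from short lists.

**Definition 7** *An $(M,L,\beta)$-sketch consists of a random variable $\omega$ with finite range and matrices $A_\omega(u,v)\in\{0,\pm1\}^{M\times M}$, for $u,v\in\{\pm1\}^M$, with two properties.*

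*(S1) $\mathbb E\,A_\omega(u,v)=\beta\,uv^T$ for all $u,v$.*

*(S2) For each fixed $\omega$, each row and each column takes at most $2^L$ values as $(u,v)$ varies.*

Keeping random disjoint $L\times L$ submatrices of $uv^T$ gives $\beta$ of order $L/M$. The condition on a single row forces $\beta=O(\sqrt{L/M})$. We shall first beat the former order by a power of $L$, and then nearly attain the latter.

Both constructions use a *design* on a set $Y$ of $M$ points. This is a finite indexed collection of *blocks*. Each block consists of $g$ *classes*, and each class is a list, possibly empty, of pairs in $Y\times Y$.

**Lemma 8** *Suppose that a design and sets $N(x)\subseteq Y$, $x\in Y$, satisfy the following conditions.*

*(D1) If $(x,y)$ and $(x',y')$ occupy different places in a class, then $x',y'\in N(x)\cap N(y)$.*

*(D2) $|N(x)|\le D$ for all $x$. Each point occurs as a first entry in at most $D$ blocks, and as a second entry in at most $D$ blocks.*

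*(D3) At least $\theta M^2$ distinct pairs occur.*

*Then there is an $(M,3D,\beta)$-sketch with $\beta\ge\theta/\sqrt{3g}$.*

**Proof** Give each class $O$ of each block $\Lambda$ an independent fair sign $\sigma_O$. With $\operatorname{sgn}0=1$, put
$$w_O=\sigma_O\prod_{(x,y)\in O}u_xv_y,\qquad s_\Lambda=\operatorname{sgn}\sum_{O\in\Lambda}w_O.$$
For each pair $(x,y)$ that occurs, fix one place where it does, in a class $O$ of a block $\Lambda$, and set
$$A(u,v)_{xy}=s_\Lambda\,w_O\,u_xv_y.$$
All other entries are zero.

For fixed $u,v$ the $w_O$ are independent fair signs. By exchangeability and (3),
$$\beta_0:=\mathbb E[s_\Lambda w_O]=\frac1g\mathbb E\Big|\sum_{O'\in\Lambda}w_{O'}\Big|\ge\frac1{\sqrt{3g}}.$$
So the entry of each occurring pair has mean $\beta_0u_xv_y$.

In the product $w_Ou_xv_y$ the factor belonging to the chosen place cancels. What remains is $\sigma_O$ times the factors from the other places of $O$. By (D1), these involve only values of $u$ and $v$ on $N(x)\cap N(y)$. For fixed $\sigma$, row $x$ is therefore determined by $u$ and $v$ on $N(x)$ and by at most $D$ of the signs $s_\Lambda$. It takes at most $2^{3D}$ values. The same holds for column $y$.

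Finally, replace $A(u,v)$ by $\Pi^TA(\Pi u,\Pi'v)\Pi'$, where $\Pi,\Pi'$ are independent uniform permutation matrices, and let $\omega=(\sigma,\Pi,\Pi')$. This preserves (S2). It gives (S1) with $\beta$ equal to $\beta_0$ times the proportion of pairs that occur. ■

Our first design gives an explicit gain over $\beta\approx L/M$.

**Proposition 9** *Let $n\ge40$ be a multiple of $10$. Put $M=2^{33n}$ and $D=((2^{33}-1)/7)^n$, so that $2^{30.19n}\le D\le2^{30.2n}$. There is an $(M,3D,\beta)$-sketch with*
$$\beta M\ge2^{0.153n}D/\sqrt3.$$

**Proof** At most $2^{0.469n}$ binary words of length $n$ have weight at most $n/10$. Consider a random linear map $\mathbb F_2^{n/2}\to\mathbb F_2^n$. The probability that some nonzero vector has an image with weight outside $[n/10,9n/10]$ is at most $2^{1-0.031n}<1$. Hence there is a linear code $\mathcal C$ of size $2^{n/2}$ whose nonzero weights all lie in this interval.

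Let $Q=\mathbb F_8^{11}$, $q=|Q|=2^{33}$ and $Y=Q^n$. Two distinct points of $Q$ lie on exactly one affine line, and each point lies on $(q-1)/7$ lines.

Take one block for each $n$-tuple of lines. Its pairs are the $56^n$ pairs $(x,y)$ such that, for every $l$, the coordinates $x_l,y_l$ are distinct points of the $l$-th line. A codeword acts on these pairs by exchanging $x_l$ and $y_l$ for $l$ in its support. The action is free, and we take its orbits as the classes. Thus $g=56^n2^{-n/2}$.

Let $N(x)$ consist of the points that agree with $x$ in at least $n/10$ coordinates. If a nonzero codeword with support $T$ sends $(x,y)$ to $(x',y')$, then $x'$ agrees with $y$ on $T$ and with $x$ off $T$. The reverse holds for $y'$. This proves (D1).

Each point occurs in $D$ blocks, and
$$|N(x)|\le\binom n{n/10}q^{0.9n}\le2^{30.169n}\le D.$$
This proves (D2). Condition (D3) holds with $\theta=(1-1/q)^n$. Lemma 8 gives
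$$\beta M\ge\frac{(q-1)^n}{\sqrt{3g}}=\frac D{\sqrt3}\Big(\frac{7\sqrt2}8\Big)^{n/2},$$
and $\frac12\log_2(7\sqrt2/8)>0.153$. ■

Our second design approaches the order $\sqrt{L/M}$ as $k$ grows, with $M$ still polynomial in $M/L$.

**Proposition 10** *For each integer $k\ge2$ there is an integer $C_k\ge\log_2k$ such that, for every $n\ge1$, there is an $(M,\lambda_nM,\beta)$-sketch with*
$$M=2^{C_kn},\qquad\lambda_n=12nk^{2-n},\qquad\beta\ge\tfrac14(10k)^{-n/2}.$$

**Proof** We construct one model block, embed it at random in a large cube, and cover half of all pairs by translates of such embeddings.

*The model block.* Let $W=\{1,\dots,k\}^n$. Squared distances in $W$ take at most $nk^2$ values, so for some $r$ the set
$$E=\{(a,b)\in W^2:\ |a-b|^2=r\}$$
has at least $k^{2n}/(nk^2)$ elements.

The number of $z\in\mathbb Z^n$ with $|z|^2\le n$ is at most $e^n(\sum_{t\in\mathbb Z}e^{-t^2})^n\le5^n$. We can thus color $W$ greedily with $5^n$ colors so that distinct points of one color have squared distance greater than $n$. Sort the pairs of $E$ into $g=(10k)^n$ classes, some empty, according to $a+b$ and the color of $a$.

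If $(a,b)\ne(a',b')$ lie in one class, then $a\ne a'$, and the two segments have the same midpoint and length. The parallelogram law gives
$$|a-b'|^2=|a'-b|^2=r-|a-a'|^2<r-n.\tag{4}$$

*The embedding.* Define random signs $\phi(a),\psi(b)$, for $a,b\in W$, as follows. With probability $2/3$, all $\phi(a)$ equal one fair sign and all $\psi(b)$ equal an independent fair sign. With probability $1/3$, choose $l\in\{1,\dots,n\}$ and $t\in\{1,\dots,k\}$ uniformly and independently. Given $l,t$, let all the signs be independent, with means
$$\tfrac12\mathbf 1\{a_l=t\}\ \text{ for }\phi(a),\qquad\frac{r/n-(t-b_l)^2}{2k^2}\ \text{ for }\psi(b).$$
These means lie in $[-1/2,1/2]$. With $\kappa=1/(12k^3)$ we obtain
$$\mathbb E\,\phi(a)\psi(b)=\kappa\,\frac{r-|a-b|^2}n,\qquad\mathbb E\,\phi(a)\phi(a')\ge\frac13,\qquad\mathbb E\,\psi(b)\psi(b')\ge\frac13.\tag{5}$$
If $(a,b)\ne(a',b')$, the product $\phi(a)\psi(b)\phi(a')\psi(b')$ has mean at most $\frac23+\frac13\cdot\frac14$. So it equals $1$ with probability at most $7/8$.

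Take $h=C_kn$ independent copies of $(\phi,\psi)$. They define maps $\Phi,\Psi$ from $W$ to $Y=\{\pm1\}^h$, which is a group under coordinatewise multiplication. Let $N$ be the set of points of $Y$ with coordinate sum at least $\kappa h/2$. Call $(\Phi,\Psi)$ *good* if the following conditions hold:

- all products $\Phi(a)\Phi(a')$ and $\Psi(b)\Psi(b')$ lie in $N$;
- $\Phi(a)\Psi(b)\in N$ whenever $|a-b|^2\le r-n$;
- the products $\Phi(a)\Psi(b)$, for $(a,b)\in E$, are distinct.

By (5) and Hoeffding's inequality, the probability of failure is at most
$$3k^{2n}e^{-\kappa^2h/8}+k^{4n}(7/8)^h.$$
Also $|N|\le e^{-\kappa^2h/8}M$. Choose $C_k\ge\log_2k$ so large that, for all $n\ge1$, the failure probability is at most $1/4$ and $|N|\le k^{-n}M$.

*The covering.* For $(a,b)\in E$, the product $\Phi(a)\Psi(b)$ is uniform on $Y$ by (5). If $Y'\subseteq Y$ has at least $M/2$ points, then with probability at least $1/4$ the embedding is good and this product lies in $Y'$. So some good embedding has at least $|E|/4$ distinct such products in $Y'$.

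Apply this repeatedly, with $Y'$ the set not yet covered. We obtain at most $4M/|E|$ good embeddings whose products over $E$ cover at least half of $Y$.

For each selected embedding and each $z\in Y$, form a block by mapping the classes of $E$ through
$$(a,b)\mapsto(z\Phi(a),z\Psi(b)).$$
Put $N(x)=xN$. Goodness and (4) give (D1). A point is a first entry in at most $4Mk^n/|E|\le4nk^{2-n}M$ blocks, and likewise a second entry. So (D2) holds with $D=4nk^{2-n}M$. A pair $(x,y)$ occurs whenever $xy$ is covered, so (D3) holds with $\theta=1/2$. Lemma 8 completes the proof. ■

## 4. Sketches Provide Large Hypothesis Sets

We first remove the randomness from a sketch by assembling many independent copies. Below, $\|\cdot\|$ is the spectral norm.

**Lemma 11** *Suppose that an $(M,L,\beta)$-sketch exists. Let $X_0$ be a disjoint union of $B$ layers of $M$ points each, and put $\nu=BM$. There are symmetric matrices $S^u\in\{0,\pm1\}^{X_0\times X_0}$ with zero diagonal, for $u\in\{\pm1\}^{X_0}$, with the following properties.*

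*(a) $\|S^u-\beta uu^T\|\le9M\sqrt\nu$ for every $u$.*

*(b) The restriction of any given row to any given layer takes at most $2^L$ values as $u$ varies.*

**Proof** Let $u_i$ be the restriction of $u$ to layer $i$. Take independent copies $\omega_{ij}$ of $\omega$, for $i<j$. Put $A_{\omega_{ij}}(u_i,u_j)$ in position $(i,j)$ of $S^u$, its transpose in position $(j,i)$, and zero matrices in positions $(i,i)$. Property (b) holds for every outcome, by (S2).

Fix $u$ and a unit vector $\xi$. Then $\xi^TS^u\xi$ is a sum of independent terms bounded in modulus by $2M|\xi_i||\xi_j|$, for $i<j$. The squares of these bounds sum to at most $2M^2$. Hoeffding's inequality gives
$$\Pr\big\{|\xi^T(S^u-\mathbb ES^u)\xi|>4M\sqrt\nu\big\}\le2e^{-4\nu}.$$
The unit sphere has a $1/4$-net of at most $9^\nu$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net (Vershynin, 2018, Chapter 4). Since $2\cdot18^\nu e^{-4\nu}<1$, some outcome satisfies $\|S^u-\mathbb ES^u\|\le8M\sqrt\nu$ for all $u$.

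By (S1), the matrix $\mathbb ES^u-\beta uu^T$ is block diagonal, with norm $\beta M\le M$. This proves (a). ■

To make $S^u$ positive semidefinite we must scale it down and add a multiple of the identity. The next proof compensates for the scaling by placing the layers at different heights, so that each threshold meets only one of them.

**Proof of Theorem 2(a) and Example 1.** Apply Lemma 11 to the sketch of Proposition 9, with $B=M^3$. Then $\nu=M^4$ and $9M\sqrt\nu=9B$. Let $\zeta$ be the vector equal to $\zeta_i=(B+i)/(2B)$ on layer $i$, for $1\le i\le B$. On $X=X_0$ define
$$K^u=\tfrac12I+\tfrac14\zeta\zeta^T+tS^u,\qquad t=\frac1{40B}.$$
The entries lie in $[0,1]$. Since $9Bt<1/2$, Lemma 11(a) gives $K^u\succeq t\beta\,uu^T$. Thus the $K^u$ form a kernel family.

Fix a threshold $s\in\mathbb R$ and a point $x$ in layer $i$. The value $K^u(x,x)$ does not depend on $u$. For $y\ne x$ in layer $j$, the value $K^u(x,y)$ is within $t$ of $\zeta_i\zeta_j/4$. As $j$ varies, these centers are separated by at least $1/(16B)>2t$. So the truth of $K^u(x,y)>s$ can depend on $u$ in at most one layer.

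By Lemma 11(b), there are then at most $\nu2^{3D}$ distinct sets $\{f>s\}$ with $f\in\mathcal F$. Consequently
$$V(\mathcal F)\le3D+\log_2\nu\le4D.$$

Given a large $d$, take the largest admissible $n$ with $4D\le d$. Then $D\ge2^{-304}d$ and $\nu=2^{132n}\le d^5$. Lemma 5 applies with $\tau^2=t\beta$. Since $D^{0.005}\le2^{0.151n}$,
$$\frac{\tau^2\nu}{36}=\frac{\beta M}{1440}\ge\frac{2^{0.002n}}{1440\sqrt3}\,D^{1.005}\ge d^{1.005}$$
once $d$ is large enough. This proves both statements. ■

For the remaining kernel examples we join finite families into one. Suppose that on each of a sequence of disjoint finite sets $X_n$ we have positive semidefinite matrices $G^u$ with entries in $[-1/4,1/2]$. Extend them by zero to $X=\bigcup_nX_n$, which we identify with $\mathbb N$, and take the kernels $1/4+G^u$. The added constant does not affect $P_\gamma$.

Any set shattered by the sections of the $G^u$ lies in a single $X_n$. Indeed, at each of its points one of the two requirements in Definition 1 excludes the value zero. Some section meets all these requirements at once, so its support contains the set.

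**Proof of Example 2.** Since $p<2$, we can choose integers $k,s\ge2$ with
$$k^{1/p}>2\sqrt{10k},\qquad\frac{s-1}p>1+\frac s2.\tag{6}$$
For each large $n$, apply Lemma 11 to the sketch of Proposition 10 with $B=M^{s-1}$. This gives matrices on a set $X_n$ of size $\nu_n=M^s$. Put
$$G^u=\tfrac12I+tS^u,\qquad t=(\lambda_n\nu_n)^{-1/p}.$$
As $\lambda_nM\ge1$, we have $t\le M^{-(s-1)/p}$. By (6), $9M\sqrt{\nu_n}\,t\le1/2$ for large $n$. Hence $t\le1/4$ and $G^u\succeq t\beta\,uu^T$. Join these families as above.

The sections, including the zero function, have at most $1+\nu_n2^{\lambda_n\nu_n}$ distinct restrictions to $X_n$. For large $n$, a shattered subset of $X_n$ therefore has at most $2\lambda_n\nu_n=2t^{-p}$ points. This is at most $2\gamma^{-p}$ when $\gamma\le t$.

Suppose that $\gamma>t$. All values on $X_n$ are at least $-t$, so shattering at scale $\gamma$ requires a section that exceeds $t$ on the whole set. Each section exceeds $t$ at no more than one point of $X_n$. Altogether,
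$$P_\gamma(\mathcal F)\le\max\{1,2\gamma^{-p}\}.$$

The first condition in (6) gives $\beta\lambda_n^{-1/p}\ge2^n$ for large $n$. With $\delta=1/(sC_k)$, this reads
$$t\beta\ge\nu_n^{-1/p+\delta}.$$
The ratio $\nu_{n+1}/\nu_n$ is constant. For large $m$, choose $n$ with $\nu_n\le m<\nu_{n+1}$ and apply Lemma 5 with $\tau^2=t\beta$. This gives the stated bound. Finally, $k=41$ and $s=5$ satisfy (6) for all $p\le1$, so one $\delta$ serves for these $p$. ■

**Proof of Theorem 4.** Choose $k$ with $k^\eta>\sqrt{10}$. The sketches of Proposition 10 then satisfy $\beta\ge c_1\lambda_n^{1/2+\eta}$ for all $n$, with $c_1>0$ depending only on $\eta$.

Take the least $n$ with $\lambda_n\le d/(2m)$. Since $\lambda_1>1$ and $\lambda_n\ge\lambda_{n-1}/k$, we have $\lambda_n>d/(2km)$. Both $M$ and $1/\beta$ are thus bounded by a constant times a fixed power of $m/d$. If $c$ is small and $m$ is large, both are at most $m^{1/8}$.

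Apply Lemma 11 with $B=\lfloor m/M\rfloor$, so that $m/2\le\nu\le m$. For every $u$,
$$u^TS^uu\ge\beta\nu^2-9M\nu^{3/2}\ge\beta m^2/8.$$
Let $\mathcal A$ consist of the entrywise positive parts and negative parts of all $S^u$, padded with zeros to order $m$. These are adjacency matrices. For each $u$, one of the two parts of $S^u$ has a quadratic form of modulus at least $\beta m^2/16$ at $u$. Hence
$$U(\mathcal A)\ge\frac\beta{16}\ge\frac{c_1}{16}\Big(\frac d{2km}\Big)^{1/2+\eta}.$$
There are at most $2m\,2^{\lambda_nm}\le2^d$ distinct rows, so their VC dimension is at most $d$. ■

## 5. Upper Bounds by Rademacher Chaos

Inequality (2) treats the rows of a matrix as unrelated. In a symmetric matrix, however, a few rows reveal a few entries of every other row, and these nearly identify it. Sampling arguments of this kind are familiar for graphs of bounded VC dimension (see Lovász and Szegedy, 2010). We chain over both the number of revealed rows and the precision to which they are known.

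**Proposition 12** *Let $m\ge2$, and let $\mathcal A$ be a set of symmetric $m\times m$ matrices with entries in $[0,1]$. Suppose that, for $1\le j\le J$, the set of all their rows has a $2^{-j}$-net $\mathcal G_j$ in the maximum norm with $|\mathcal G_j|\le e^{L_j}$, where $1\le L_1\le\dots\le L_J$. Then, with an absolute constant $C$,*
$$U(\mathcal A)\le C\log^{5/2}m\,\Big(\frac1m+2^{-J}+\sum_{j=1}^J2^{-j}\min\Big\{\sqrt{\frac{L_j}m},\frac{L_j^{3/2}}m\Big\}\Big).$$

**Proof** Let $\varepsilon'$ be an independent copy of $\varepsilon$. The usual decoupling inequality (Vershynin, 2018, Section 6.1) gives
$$m^2U(\mathcal A)\le m+4\,\mathbb E\sup_{A\in\mathcal A}|\varepsilon^TA\varepsilon'|.\tag{7}$$
Indeed, the off-diagonal sum is four times the average, over subsets $I$, of the sum over $I\times I^c$. As a process indexed by $A$, the latter sum has the law of a conditional expectation of $\varepsilon^TA\varepsilon'$.

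We also need a bound for finite sets. Let $H,L\ge1$. Suppose that $\mathcal D$ contains at most $e^H$ matrices, whose rows come from at most $e^L$ vectors of Euclidean norm at most $\sigma$. Then
$$\mathbb E\max_{\Delta\in\mathcal D}|\varepsilon^T\Delta\varepsilon'|\le4\sigma\sqrt L\,\min\{m,\sqrt{mH}\}.\tag{8}$$
To see this, let $Z$ be the maximum of $|r\cdot\varepsilon'|$ over these rows. The subgaussian maximal inequality gives $\mathbb EZ\le2\sigma\sqrt L$. Each vector $\Delta\varepsilon'$ has $\ell^1$ norm at most $mZ$ and Euclidean norm at most $\sqrt mZ$. The first fact, and the maximal inequality in $\varepsilon$ applied with the second, give (8).

*Recovering a matrix from some rows.* Put $t_j=2^{-j}$ and $h=\lceil\log_2m\rceil$. For $1\le l\le h$, choose a set $I_{j,l}$ of at most $2^l$ indices that meets every set
$$\{i:\ |f_i-f'_i|>4t_j\},\qquad f,f'\in\mathcal G_j,$$
having more than $2mL_j2^{-l}$ elements. Such a choice exists, because $2^l$ independent uniform indices miss each of these sets with probability less than $e^{-2L_j}$. For $l=h$, take all indices.

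Given $A\in\mathcal A$, fix an element $\pi_j(i)\in\mathcal G_j$ within $t_j$ of row $i$. Let row $i$ of $A^{j,l}$ be the first $f\in\mathcal G_j$, in a fixed ordering, such that
$$|f_s-\pi_j(s)_i|\le2t_j\qquad\text{for all }s\in I_{j,l}.$$
By symmetry of $A$, the vector $\pi_j(i)$ qualifies. So $f$ exists and is within $4t_j$ of $\pi_j(i)$ on $I_{j,l}$.

It follows that each row of $A^{j,l}-A$ has at most $2mL_j2^{-l}$ entries of modulus greater than $5t_j$, and none when $l=h$. This bound also holds for $l=0$ if we set $A^{j,0}=0$. The matrix $A^{j,l}$ is determined by the vectors $\pi_j(s)$, $s\in I_{j,l}$.

*Making the increments sparse.* Delete from $A^{j,r}-A^{j,r-1}$ all entries of modulus at most $10t_j$. At most $6mL_j2^{-r}$ entries remain in each row. Let $\widehat A^{j,l}$ be the sum of the resulting matrices over $1\le r\le l$, and put $\widehat A^{0,l}=0$. Entrywise,
$$|\widehat A^{j,h}-A|\le15ht_j\qquad(0\le j\le J).\tag{9}$$
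Let $\Delta^{j,l}$ be $\widehat A^{j,l}-\widehat A^{j-1,l}$ with each entry clipped to $[-45ht_j,45ht_j]$. Then $\Delta^{j,0}=0$, and by (9) the clipping has no effect when $l=h$. Thus
$$A=(A-\widehat A^{J,h})+\sum_{j=1}^J\Delta^{j,h},\qquad\Delta^{j,h}=\sum_{l=1}^h(\Delta^{j,l}-\Delta^{j,l-1}).$$

*Estimating the increments.* Each row of $\Delta^{j,l}-\Delta^{j,l-1}$ has at most $12mL_j2^{-l}$ nonzero entries, each of modulus at most $90ht_j$. The row is determined by at most $2h$ elements of the nets $\mathcal G_j$ and $\mathcal G_{j-1}$, so there are at most $e^{2hL_j}$ possible rows.

The whole increment is determined by the vectors $\pi_{j'}(s)$ with $j'\in\{j-1,j\}$, $j'\ge1$, and $s\in I_{j',r}$, $r\le l$. So there are at most $\exp(2^{l+2}L_j)$ possible increments. By (8),
$$\mathbb E\sup_A|\varepsilon^T\Delta^{j,h}\varepsilon'|\le C\sum_{l=1}^hht_j\sqrt{mL_j2^{-l}}\,\sqrt{hL_j}\,\sqrt{m2^lL_j}=Ch^{5/2}t_jmL_j^{3/2}.$$
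Applying (8) directly to $\Delta^{j,h}$, with $\sigma=45ht_j\sqrt m$, bounds the same expectation by $Ch^{3/2}t_jm^{3/2}\sqrt{L_j}$. By (9), the remainder $A-\widehat A^{J,h}$ contributes at most $15ht_Jm^2$. Substitution in (7) proves the proposition. ■

**Proof of Theorem 2(b).** Fix a sample and write each Gram matrix entrywise as
$$K=\int_0^1\mathbf 1\{K>s\}\,ds.$$
For each $s$, the sets $\{f>s\}$, $f\in\mathcal F$, have VC dimension at most $d$. Indeed, a finite set shattered by them is $V_\gamma$-shattered with threshold $s+\gamma$ for some $\gamma>0$.

By Sauer's lemma, the symmetric matrices $\mathbf 1\{K>s\}$ have at most $(m+1)^d$ distinct rows. Apply Proposition 12 with $L_j=d\log(m+1)$ and $J=\lceil\log_2m\rceil$. Integrating over $s$ gives
$$U(\mathcal K[\mathbf x])\le Cd^{3/2}m^{-1}\log^4m.$$
The conclusion follows from (1). ■

**Proof of Theorem 3.** We use the covering bound of Alon et al. (1997); see also Ying and Zhou (2007, Lemma 12). For $m\ge2$ and $0<t<1$, it implies that the restrictions to $m$ points of a set $\mathcal F$ of $[0,1]$-valued functions have a $t$-net in the maximum norm whose size has logarithm at most
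$$C\big(1+P_{t/4}(\mathcal F)\big)\log^2(m/t).$$
If $P_\gamma(\mathcal F)=O(\gamma^{-p})$ and $J\le\lceil\log_2m\rceil$, we may therefore take $L_j=C'2^{jp}\log^2m$, with $C'$ depending on the family. Proposition 12 and (1) give
$$R_m(\mathcal H)^2\le C''\log^7m\,\Big(\frac1m+2^{-J}+\max_{2^{-J}\le t\le1}\min\Big\{\frac{t^{1-p/2}}{\sqrt m},\frac{t^{1-3p/2}}m\Big\}\Big).$$

For $p\le2$, take $J=\lceil\log_2m\rceil$. If $p\le2/3$, the second term in the minimum is at most $1/m$. If $2/3<p<2$, the first term increases with $t$ and the second decreases. They agree at $t=m^{-1/(2p)}$, where they equal $m^{-1/4-1/(2p)}$.

For $p\ge2$, take $J=\lceil p^{-1}\log_2m\rceil$ instead. The expression in parentheses is then $O(m^{-1/p})$. This proves all the lower bounds on $\alpha(p)$.

In the other direction, a constant kernel shows that $\alpha(p)\le1/2$. For $p\ge2$, take sets $X_n$ of size $2^n$, with $n$ large, and matrices $G^u=t\,uu^T$ with $t=2^{-n/p}$. Join them as in Section 4. No point of $X_n$ is shattered at a scale $\gamma>t$, while $|X_n|\le\gamma^{-p}$ when $\gamma\le t$. So $P_\gamma(\mathcal F)\le\gamma^{-p}$. Lemma 5, with $2^n\le m<2^{n+1}$, gives $\alpha(p)\le1/(2p)$.

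Finally, Example 2 gives $\alpha(p)\le1/(2p)-\delta/2$ for $p<2$, which completes (b). Since one $\delta$ serves for all $p\le1$, this bound is below $1/2$ when $p<1$ is close enough to $1$. This proves (c). ■

Two constants are left undetermined. The optimal power of $d$ under the square root in Theorem 2 lies in $[1.005,1.5]$, and the supremum of those $p$ with $\alpha(p)=1/2$ lies in $[2/3,1)$.
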